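# The Complexity of Ambiguous Quantification in a Pronoun-Free Fragment of English

Claude

*Autonomous unpublished manuscript*

**Abstract.** With quantifier scope fixed, entailment in the fragment of English built from nouns, transitive verbs, relative clauses, negation and the determiners *every*, *some* and *no* is known to be ExpTime-complete. We determine what happens when scope is left open. We use the consequence relation of Monz and de Rijke, keep negation inside its clause, and consider every choice of the determiners that may take scope outside a relative clause. If none may, the problem is ExpTime-complete. If only *every* may, it is coNExpTime-complete, although entailment between individual readings is undecidable. If *some* or *no* may, it is undecidable, over arbitrary and over finite models. This holds with one verb, three quantifiers per sentence, and a fixed set of ambiguous premises.

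## 1 Introduction

A relative clause tends to confine the scope of the quantifiers in it. Indefinites are the well-known exception [Far81, Abu94], as (1) illustrates.

(1) Every professor rewards every student that reads some book.

With $p,u,q$ ranging over professors, students and books, the readings of (1) are equivalent to those in (2).

(2) a. $\forall p\,\forall u\,(\exists q\, \mathit{read}(u,q)\to \mathit{reward}(p,u))$

b. $\exists q\,\forall p\,\forall u\,(\mathit{read}(u,q)\to \mathit{reward}(p,u))$

c. $\forall p\,\exists q\,\forall u\,(\mathit{read}(u,q)\to \mathit{reward}(p,u))$

Monz and de Rijke [MR98] call an argument made of such sentences valid if it is valid however its sentences are read. Their tableaux calculus postpones disambiguation, and looks for strongest and weakest readings, in order to keep the cost of ambiguity low.

How large is that cost? The language of [MR98] contains first-order logic, so it is undecidable before any ambiguity enters. To isolate the contribution of ambiguity we need a fragment that is decidable without it. Such fragments have been classified by Pratt-Hartmann and Third [PH04, PT06], with scope fixed by the grammar. Relative clauses and transitive verbs give an ExpTime-complete problem, and undecidability arises when anaphoric pronouns are added. On the side of underspecification there are rules for passing from stronger to weaker readings [Rey95], and efficient algorithms based on such rules [KT10]. These do not decide entailment between sentences.

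In this paper we settle the decision problem for the pronoun-free fragment with relative clauses and transitive verbs. The answer depends on the set $E$ of determiners that may escape from relative clauses.

| $E$ | Ambiguous consequence | Consequence between given readings |
|---|---|---|
| $\emptyset$ | ExpTime-complete | decidable |
| $\{\mathit{every}\}$ | coNExpTime-complete | undecidable |
| contains *some* or *no* | undecidable | undecidable |

The last line covers the ambiguity in (1). Scope ambiguity alone thus destroys decidability. The cause is not an explosion in the number of readings, for nineteen fixed ambiguous premises suffice. The middle line gives a strong reason for postponing disambiguation: resolving the sentences first takes us from a decidable problem to an undecidable one.

Sections 2 and 3 set up the fragment and its consequence relation. Section 4 treats the decidable cases and Section 5 the undecidable ones. Section 6 illustrates the main construction, and Section 7 concludes.

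## 2 Representing Scope and Islands

Our sentences are generated from nouns N and transitive verbs V as follows. Brackets mark optional material, and we ignore inflection.

> S → NP VP
>
> NP → Det N [*that* RC]
>
> VP → *is* [*not*] *a* N | [*does not*] V NP
>
> RC → VP | NP [*does not*] V
>
> Det → *every* | *some* | *no*

Each occurrence of an NP gets its own variable, which we also use as its name. A *clause* is the sentence itself or one of its relative clauses. The *atom* of a clause is $N(x)$ or $V(x,y)$, where $x$ is the subject and $y$ the object. In the relative clause of $w$, the gap is filled by $w$. We write $e_x$ for the atom of the clause that has $x$ as its overt subject or object.

We represent sentences by formulas with holes, as in [Bos95, MR98].

**Definition 1 (Readings).** Fix $E\subseteq\{\mathit{every},\mathit{some},\mathit{no}\}$. The *parts* of a sentence are the atoms of its clauses, a formula $\neg h$ with a new hole $h$ for each negation, and, for each NP $x$ with noun $N$, the formula

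$$\forall x\,(N(x)\wedge \mathit{res}_x\to \mathit{sc}_x),\qquad \exists x\,(N(x)\wedge \mathit{res}_x\wedge \mathit{sc}_x)\qquad\text{or}\qquad \neg\exists x\,(N(x)\wedge \mathit{res}_x\wedge \mathit{sc}_x),$$

according as its determiner is *every*, *some* or *no*. Here $\mathit{res}_x$ and $\mathit{sc}_x$ are holes, and $\mathit{res}_x$ is omitted if $x$ has no relative clause. A *reading* is a formula without holes obtained by plugging all the parts together, each exactly once, subject to two constraints.

1. Each $e_x$ lies below $\mathit{sc}_x$, and the atom of a negated clause lies below its negation.
2. The atom and the negation of the relative clause of $w$ lie below $\mathit{res}_w$. So does the overt subject or object of that clause, unless its determiner is in $E$.

In a reading, the *restrictor* $\rho_x$ is the conjunction of $N(x)$ with the formula plugged into $\mathit{res}_x$, if any. It is *closed* if $x$ is its only free variable, and *open* otherwise.

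*Example 2.* If $\mathit{some}\in E$, sentence (1) has five readings. Two are equivalent to (2.a), two to (2.b), and the fifth is (2.c). The restrictor of $u$ is open in the last three.

**Lemma 3.** *The following hold in every reading.*

1. *If $z\neq w$ is free in $\rho_w$, then the determiner of $z$ is in $E$, $w$ lies below $\mathit{sc}_z$, and the only occurrence of $z$ below $\mathit{sc}_z$ is below $\mathit{res}_w$.*
2. *If $e_y$ is binary and its other variable is bound above $y$, then no NP lies below $\mathit{sc}_y$.*

*Proof.* The clauses form a tree, in which each NP $w$ with a relative clause is an edge joining that clause to the clause of $e_w$. For any hole $h$, the clauses whose atoms lie below $h$ are connected by edges that lie below $h$. This follows by induction on the formula at $h$, since the only parts with two holes are the edges, and these have one endpoint below each hole. In particular, an atom below $\mathit{res}_v$ belongs to a clause syntactically inside the NP $v$.

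In item 1, $z$ is therefore syntactically inside $w$, and it lies above $w$ in the reading. Let $v$ be $w$ or an NP inside $w$. The clause of $e_w$ is not inside $v$, so neither $w$ nor $z$, which both lie above $e_w$, is below $\mathit{res}_v$. Hence $z$ has left its relative clause, and its determiner is in $E$. Taking $v=z$ shows that $w$ lies below $\mathit{sc}_z$. There $z$ occurs only once, in $e_z$, and this must be its occurrence in $\rho_w$.

In item 2, the edges at the clause of $e_y$ are among its two variables, and neither lies below $\mathit{sc}_y$. So $e_y$ is the only clause atom below $\mathit{sc}_y$. An NP $v$ below $\mathit{sc}_y$ would have $e_v=e_y$, and would be one of those two variables. ∎

## 3 Consequence between Ambiguous Sentences

The following is Definition 8 of [MR98], applied to our fragment.

**Definition 4 (Ambiguous Consequence).** $S_1,\dots,S_n\models_E S$ if $d_1,\dots,d_n\models d$ for all readings $d_i$ of $S_i$ and $d$ of $S$. The relation $\models_E^{\mathrm{fin}}$ is defined in the same way over finite models.

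So an argument fails iff it has a *countermodel*: a model in which each premise has a true reading and the conclusion has a false one. We call a sentence *unambiguous* if all its readings are equivalent. Sentences such as *every A Vs every B* and *some A Vs some B* are unambiguous. Boolean conditions on nouns can also be stated unambiguously.

**Lemma 5.** *Let $A$ be a noun and $\beta$ a Boolean combination of nouns. Using fresh nouns, the condition $A\subseteq\beta$ can be expressed by linearly many sentences, each with one NP and, for every $E$, exactly one reading.*

*Proof.* Put $\beta$ in negation normal form. For literals use *every A is a B* and *no A is a B*. Treat conjuncts separately. For $\beta_1\vee\beta_2$ take fresh nouns $B_1,B_2$, state *every A that is not a $B_1$ is a $B_2$*, and express $B_i\subseteq\beta_i$. These sentences imply $A\subseteq\beta$. Conversely, they hold in a model of $A\subseteq\beta$ when each $B_i$ is interpreted as $\beta_i$. ∎

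A *signed reading* is a reading or its negation. An NP is *universal* in a signed reading if its noun occurs negatively, and *existential* otherwise. This is the force of its quantifier in negation normal form.

## 4 The Decidable Cases

### 4.1 Reasoning with Strict Islands

If nothing escapes, readings are essentially modal formulas with negated and converse relations. The next result is then a small variation on known ones [LS02, PH04].

**Theorem 6.** *The relation $\models_\emptyset$ is ExpTime-complete, and consequence between given readings is in ExpTime when $E=\emptyset$.*

*Proof.* There are exponentially many choices of readings. So for the upper bounds it suffices to test a conjunction of signed readings for satisfiability in exponential time.

By Lemma 3.1 all restrictors are closed, and Lemma 3.2 applies to every NP except the outermost. Pass to negation normal form and name subformulas by fresh unary predicates. We obtain axioms of the forms

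$$\forall x\,\beta,\qquad \exists x\,\beta,\qquad \forall x\,(A(x)\to\exists y\,(B(y)\wedge L(x,y))),\qquad \forall x\forall y\,(A(x)\wedge B(y)\to\pm V(x,y)).$$

Here $\beta$ is a Boolean combination of unary atoms, and $L(x,y)$ is $\pm V(x,y)$ or $\pm V(y,x)$.

If one axiom forces $V$ on $A\times B$ and another forces $\neg V$ on $A'\times B'$, then $A\cap A'$ or $B\cap B'$ is empty. Try all ways of adding one of these two statements for each such pair of axioms. A *type* is a set of unary predicates satisfying the added statements and the axioms $\forall x\,\beta$. No pair of types now has both $V$ and $\neg V$ forced on it.

Repeatedly delete a type $\tau$ if, for some axiom of the third form with $A\in\tau$, the literal $\neg L$ is forced on $(\tau,\tau')$ for every remaining $\tau'$ containing $B$. Accept if some type remains and each $\exists x\,\beta$ is satisfied by a remaining type.

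For a suitable choice of added statements, the types realized in a model survive. Conversely, if we accept, build a forest with one root of each remaining type, adding a fresh child for each existential demand. Each pair of elements is subject to at most one such demand, which agrees with the forced literals. So the verbs can be interpreted as required.

For hardness we use satisfiability of $\mathcal{ALC}$ concepts with respect to general terminologies, which is ExpTime-hard [Sch91]. After naming subconcepts, an instance asks for a model with a nonempty $A_0$, a Boolean condition $\beta$ on all elements, and inclusions $A\sqsubseteq\exists V.B$ and $A\sqsubseteq\forall V.B$. Take a fresh noun $D$. Express $D\subseteq\beta$, and $X\subseteq D$ for all concept names $X$. Render the two kinds of inclusion as

(3) a. Every A Vs some B.

b. Every D that some A Vs is a B.

The intended formula is the weaker reading of (3.a) and the only reading of (3.b). Take *no $A_0$ is an $A_0$* as the conclusion. A model of the instance expands to a countermodel, and a countermodel restricted to $D$ is a model of the instance. ∎

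### 4.2 Reasoning with Escaping Universals

A countermodel needs only one suitable reading of each sentence, and we may let the choice depend on the model. When only *every* escapes, this freedom lets us remove all open restrictors of universal NPs.

**Definition 7 (Tame Prunings).** A *pruning* of a signed reading results from replacing the formulas at some positively occurring holes $\mathit{sc}_z$ by $\bot$. It is *tame* if every remaining universal NP has a closed restrictor.

A pruning entails the signed reading it came from. In the other direction we have the following.

**Lemma 8.** *Let $E\subseteq\{\mathit{every}\}$. If a signed reading of $S$ is true in $M$, then so is a tame pruning of some signed reading of $S$ with the same sign.*

*Proof.* Among the signed readings of that sign that are true in $M$, choose $\varphi$ with the greatest number of pairs of NPs $(x,y)$ such that $x$ lies below $\mathit{res}_y$.

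Suppose that $w$ is universal in $\varphi$ and $z\ne w$ is free in $\rho_w$. By Lemma 3.1, $z$ heads a subformula

$$\theta=\forall z\,(\rho_z\to\Phi[\beta]),$$

where $\beta$ is the formula at $\mathit{res}_w$ and $z$ does not occur in the context $\Phi$. No free variable of $\rho_z$ is bound by $\Phi$. Let $\varphi'$ result from replacing $\theta$ by

$$\theta'=\Phi[\forall z\,(\rho_z\to\beta)].$$

Every part stays below all the holes it was below, with the possible exception of $\mathit{sc}_z$. The only part required to be below $\mathit{sc}_z$ is $e_z$, which is in $\beta$. So $\varphi'$ is a signed reading. It has the additional pair $(z,w)$, and is therefore false in $M$. This rules out two cases.

*Case 1: $z$ is existential.* Then $\theta$ and $\beta$ both occur negatively in $\varphi$, so $\Phi$ is a positive context. For a value of $z$ satisfying $\rho_z$, the formula $\forall z\,(\rho_z\to\beta)$ implies $\beta$. By monotonicity $\theta'\models\theta$. Hence $\varphi\models\varphi'$, a contradiction.

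*Case 2: $z$ is universal, and $\rho_z$ is closed and satisfied by some $a$ in $M$.* Then $\theta$ occurs positively and $\Phi$ is a negative context. In $M$, under any assignment, $\theta$ implies $\Phi[\beta(z:=a)]$. This implies $\theta'$, because $\forall z\,(\rho_z\to\beta)$ implies $\beta(z:=a)$. Again $\varphi'$ is true, a contradiction.

So $z$ is universal, and $\rho_z$ is either open, or closed and empty in $M$. If it is open, repeat the argument with $z$ in place of $w$. We move upwards each time. Thus every universal NP with an open restrictor lies below $\mathit{sc}_z$ for some universal *every*-NP $z$ whose restrictor is closed and empty in $M$.

Prune at all such $z$. The subformulas they head remain vacuously true in $M$, so the pruning is true in $M$, and it is tame. ∎

Tame formulas can be translated into Maslov's class $\overline K$. An equality-free relational sentence in negation normal form is in $\overline K$ if it has universally quantified variables $x_1,\dots,x_k$, outside the scope of all existential quantifiers, with the following property. For each atom, the sequence of quantifiers binding its variables has length at most one, or ends with $\exists$, or is $\forall x_1\dots\forall x_k$. We use the theorem of Fiuk, Kieroński and Michielini [FKM24, Theorem 1.1 and Section 6]: *satisfiability of finite conjunctions of $\overline K$-sentences is in NExpTime, and every satisfiable such conjunction has a finite model.*

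**Theorem 9.** *For $E=\{\mathit{every}\}$ the relation $\models_E$ is coNExpTime-complete. For $E\subseteq\{\mathit{every}\}$ it coincides with $\models_E^{\mathrm{fin}}$.*

*Proof.* Guess a tame pruning of a reading of each premise, and one of a negated reading of the conclusion. Any model of these formulas is a countermodel. By Lemma 8, any countermodel satisfies some guess.

Put the formulas in negation normal form. Consider a binary atom with variables $y,y'$, where $y$ is bound below $y'$ and is universal. Since $\rho_y$ is closed, the atom is $e_y$. By Lemma 3.2, $y$ heads a subformula

$$\chi(y')=\forall y\,(\alpha(y)\vee L(y,y')),$$

where $\alpha$ is equivalent to $\neg\rho_y$ and $L$ is a literal. Replace $L(y,y')$ by $Y(y)\wedge X(y')$, with $X,Y$ fresh, and add the axiom

$$\forall y\forall y'\,(\neg Y(y)\vee\neg X(y')\vee L(y,y')).$$

Given the axiom, the new subformula implies $\chi$. Conversely, interpreting $Y$ as $\neg\alpha$ and $X$ as $\chi$ makes the axiom true and the new subformula equivalent to $\chi$.

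Do this for all such atoms. The added axioms are in $\overline K$. So are the modified formulas, since the inner variable of each remaining binary atom is existential. The cited theorem gives the upper bound, and it gives finite countermodels.

For hardness, consider sentences

$$\psi=\forall x\forall y\,\beta_0\wedge\forall x\exists y\,\beta_1\wedge\forall x\exists y\,\beta_2,$$

where the $\beta_i$ are Boolean combinations of unary atoms. Their satisfiability problem is NExpTime-hard, by the usual encoding of tilings of a $2^n\times2^n$ torus [BGG97]. Unary predicates give the tile and the coordinate bits of an element, $\beta_1$ and $\beta_2$ supply neighbours, and $\beta_0$ says that equal coordinates carry equal tiles and that the tiling conditions hold.

Take fresh nouns $D,C_0,C_1,C_2$, verbs $V_1,V_2$, and nouns $\bar X,X_1,X_2$ for each predicate $X$ of $\psi$. Express $D\subseteq X\cup\bar X$ and $C_i\subseteq\beta_i'$, where $\beta_i'$ has $X_1$ in place of $X(x)$ and $X_2$ in place of $X(y)$. Add the following premises.

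(4) a. Every $C_i$ that some $X$ $V_k$s is an $X_k$. (all $i,k,X$)

b. No $C_i$ that some $\bar X$ $V_k$s is an $X_k$. (all $i,k,X$)

c. Every $D$ $V_1$s some $C_0$ that every $D$ $V_2$s.

d. Every $D$ $V_1$s some $C_i$ that some $D$ $V_2$s. ($i=1,2$)

The conclusion is *no D is a D*.

Sentences (4.a) and (4.b) have one reading each. They ensure that $\beta_i(x,y)$ holds whenever $x,y\in D$ and some $c\in C_i$ has $V_1(x,c)$ and $V_2(y,c)$. Each reading of (4.c) entails the reading with quantifier order $\forall x\forall y\exists c$. Each reading of (4.d) entails the one with order $\forall x\exists c\exists y$. So a countermodel restricted to $D$ satisfies $\psi$.

Conversely, a model of $\psi$ with domain $D$ yields a countermodel on $D\uplus D^2$. Let $V_k$ relate the $k$-th component of each pair to that pair, and let $C_i$ consist of the pairs satisfying $\beta_i$. Let $X_k$ consist of the pairs whose $k$-th component is in $X$, and put $\bar X=D\setminus X$. ∎

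## 5 The Undecidable Cases

The proof of Lemma 8 fails for *some*. If there are books, (2.c) is the weakest reading of (1), so a premise like (1) has exactly its force.

The prefix $\forall\exists\forall$ is undecidable in general [KMW62], but (2.c) is a very weak instance of it. The witness $q$ takes part in a single implication, and no atom relates it to $p$. Nor can a second sentence refer to the same witness. What (2.c) can do is pass a negative fact about $(p,u)$ on to $(q,u)$.

We use this to move two pointers along two chains of witnesses, so that each chain checks the other. The idea of letting two independent sequences check one another goes back to work on games and distributed synthesis [PR79, PR90].

### 5.1 Computing with Two Chains

Let $T$ be a deterministic Turing machine with an accepting and a rejecting halting state. It starts on a blank two-way tape, and we assume that it makes at least four steps. Both "$T$ accepts" and "$T$ rejects" are r.e.-complete properties.

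We arrange the computation in a triangle, as in a trellis automaton [CGS84]. A *cell* is a pair $(i,j)$ with $0\le j\le i$, and $i$ is its *row*. Let $\Delta$ consist of the tape symbols and the state-symbol pairs, with blank $\square$. Let $g:\Delta^3\to\Delta$ be the local update rule of $T$, under which halting configurations repeat. Put $\Sigma=\Delta\cup\Delta^2$ and define $f:(\Sigma\cup\{\#\})^2\to\Sigma$ as follows.

- $f(\#,\#)$ is the initial state paired with $\square$.
- $f(u,v)=(u,v)$ for $u,v\in\Delta$. A single argument $\#$ is read as $\square$.
- $f((u,v),(v',w))=g(u,v,w)$. A single argument $\#$ is read as $(\square,\square)$.
- All other values are $\square$.

For each cell put $t(i,j)=f(t(i-1,j-1),t(i-1,j))$, with $t=\#$ outside the triangle. Row $2n$ then lists tape squares $-n,\dots,n$ at time $n$, and row $2n+1$ lists the adjacent pairs, padded with blanks. Call a symbol *accepting* or *rejecting* if it mentions the corresponding state. No such symbol occurs in rows $0$ to $7$. If $T$ halts, every sufficiently late row contains one.

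Define the successor of a cell by $(i,j)^+=(i,j+1)$ for $j<i$, and $(i,i)^+=(i+2,0)$. The even rows form one chain, and the odd rows another.

**Definition 10 (Labels and Shapes).** Consider quadruples $(r,c,a,b)\in\mathbb Z_6\times\mathbb Z_2\times(\Sigma\cup\{\#\})^2$. The *position* of such a quadruple is $(r,c)$ and its *value* is $f(a,b)$. Its *kind* is *inner* if $b\neq\#$, *end* if $b=\#\ne a$, and *apex* if $a=b=\#$. Its *shape* is its position together with its kind. A *label* is a quadruple whose value is not accepting.

The quadruple of a cell is

$$\ell(i,j)=(i\bmod 6,\ j\bmod 2,\ t(i-1,j-1),\ t(i-1,j)).$$

A cell inherits the position, value and shape of its quadruple.

Whatever $T$ is, cells have exactly nineteen shapes: twelve inner, six end and one apex. All of them occur in rows $0$ to $7$. From now on $\sigma$ ranges over these shapes. The shape $\sigma$ of $x$ determines the position $\sigma^+$ of $x^+$, and this differs from the position of $x$.

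**Definition 11 (Links and Release).** The *links* are the following unordered pairs, for $0\le j\le i$:

$$\{(i,j),(i+1,j)\},\qquad\{(i,j),(i+1,j+1)\},\qquad\{(i,i),(i+3,0)\}.$$

A position $(r',c')$ *releases* a shape with position $(r,c)$ and kind $k$ if one of the following holds.

1. $r'=r-1$, and $c'=c$ or $k$ is not inner.
2. $r'=r+1$, and either $c'\ne c$ and $k$ is inner, or $c'=c$ and $k$ is apex.
3. $r'=r+3$ and $k$ is not inner.

A cell $y$ releases a cell $x$ if the position of $y$ releases the shape of $x$.

Checking the three kinds of link in both directions gives Table 1. It lists exactly the cases in which $\{x,y\}$ is a link and $y$ releases $x$. In each case $\{x^+,y\}$ is again a link.

**Table 1.** Moves along links

| Move | $x$ | $y$ | $x^+$ |
|---|---|---|---|
| M1 ($j\le i$) | $(i+1,j)$ | $(i,j)$ | $(i+1,j+1)$ |
| M2 ($j<i$) | $(i,j)$ | $(i+1,j+1)$ | $(i,j+1)$ |
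| M3 | $(i+1,i+1)$ | $(i,i)$ | $(i+3,0)$ |
| M4 | $(i,i)$ | $(i+3,0)$ | $(i+2,0)$ |
| M5 | $(0,0)$ | $(1,0)$ | $(2,0)$ |

Two labels $(r,c,a,b)$ and $(r+1,c',a',b')$ *fit* if one of the following holds.

- $c'=c$, $b'=f(a,b)$, and $a'=\#$ iff $a=\#$.
- $c'\ne c$, $a'=f(a,b)$, and $b'=\#$ iff $b=\#$.

Otherwise they *clash*. We regard clashing as symmetric, and labels whose first components are not consecutive never clash. By the definition of $\ell$, the labels of linked cells do not clash.

We now write down a first-order theory. It uses one verb $V$, nouns $A$ and $B$, a noun $N_\lambda$ for each label, and nouns $P_\sigma,Q_\sigma,U_\sigma$ for each shape. A label or shape is *even* or *odd* according to its first component. Let $V_\sigma(x,y)$ stand for $V(x,y)$ if $\sigma$ is even, and for $V(y,x)$ if it is odd.

**Definition 12.** The theory $\Theta_T$ consists of the following statements.

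(T1) The sets $A\cap N_{\ell(0,0)}$ and $B\cap N_{\ell(1,0)}$, and all $P_\sigma$ and $Q_\sigma$, are nonempty.

(T2) $N_\lambda\subseteq P_\sigma$ if $\lambda$ has shape $\sigma$ and a non-rejecting value. $N_\lambda\subseteq U_\sigma$ if the position of $\lambda$ releases $\sigma$. Each $Q_\sigma$ is contained in the union of the $N_\lambda$ for labels $\lambda$ of position $\sigma^+$.

(T3) $N_\lambda\times N_\mu\subseteq V$ if $\lambda$ is even and clashes with $\mu$.

(T4) For each $\sigma$, the formula

$$I_\sigma=\forall p\,\bigl(P_\sigma(p)\to\exists q\,(Q_\sigma(q)\wedge\forall u\,(U_\sigma(u)\wedge V_\sigma(q,u)\to V_\sigma(p,u)))\bigr).$$

(T5) $(A\times B)\cap V=\emptyset$.

**Lemma 13.** *If $T$ does not accept, then $\Theta_T$ has a model in which $P_\sigma\cap Q_\sigma=\emptyset$ for all $\sigma$. If $T$ rejects, it has a finite such model.*

*Proof.* Cut each chain just after its first cell with a rejecting value, if there is one. The remaining cells form the domain. It includes rows $0$ to $7$, and it is finite if $T$ rejects.

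Put $A=\{(0,0)\}$, $B=\{(1,0)\}$ and $N_\lambda=\{x\mid\ell(x)=\lambda\}$. Let $P_\sigma$ consist of the non-rejecting cells of shape $\sigma$, let $Q_\sigma$ consist of the cells of position $\sigma^+$, and let $U_\sigma$ consist of the cells whose position releases $\sigma$. Finally, let $V(x,y)$ hold iff $\{x,y\}$ is not a link.

Every $\ell(x)$ is a label, so (T1), (T2) and (T5) hold. (T3) holds because linked cells do not clash. For (T4), given $p\in P_\sigma$, take $q=p^+$, which is in the domain. If $u\in U_\sigma$ and $V_\sigma(p,u)$ fails, then $\{p,u\}$ is a link and $u$ releases $p$. By Table 1, $\{q,u\}$ is a link, so $V_\sigma(q,u)$ fails. ∎

**Lemma 14.** *If $T$ does not reject and $M\models\Theta_T$, then $T$ does not accept and $M$ is infinite.*

*Proof.* For each $\sigma$, fix a function $F_\sigma:P_\sigma\to Q_\sigma$ choosing witnesses for $I_\sigma$. Say that an element *carries* $\lambda$ if it belongs to $N_\lambda$.

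We define a map $m$ from cells to $M$. Choose $m(0,0)\in A\cap N_{\ell(0,0)}$ and $m(1,0)\in B\cap N_{\ell(1,0)}$. Call $(0,0)$ *correct*. Call any other cell $x$ correct if $m(x)$ is defined and carries $\ell(x)$, but no other label of that position. If $x$ is correct and has shape $\sigma$, then $m(x)\in P_\sigma$, and we put $m(x^+)=F_\sigma(m(x))$. By (T2), whenever $m(y)$ is defined it carries some label with the position of $y$.

Call a cell $x$ in an even row and a cell $y$ in an odd row *apart*, in either order, if $m$ is defined on both and $V(m(x),m(y))$ fails. By (T2)–(T4) we have two rules.

(a) If $x$ is correct, $x$ and $y$ are apart, and $y$ releases $x$, then $x^+$ and $y$ are apart.

(b) If cells in consecutive rows are apart, then any labels of the corresponding positions carried by their images fit.

We prove the following for all $i$.

> $H(i)$: All cells in rows $0,\dots,i$ are correct, and $(i+1,0)$ is apart from both $(i,0)$ and $(i+2,0)$.

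$H(0)$ follows from (T5) and rule (a) for M5. Assume $H(i)$. We walk along row $i+1$, for $j=0,\dots,i$. At stage $j$ we know that $(i+1,j)$ is apart from $(i,j)$, and also from $(i,j-1)$ if $j>0$. For $j=0$ this is part of $H(i)$.

Let $(r',c',a',b')$ be any label of the right position carried by $m(i+1,j)$. By (b) it fits $\ell(i,j)$. Hence $b'=t(i,j)$, and $a'=\#$ if $j=0$. If $j>0$ it also fits $\ell(i,j-1)$, which gives $a'=t(i,j-1)$. So the label is $\ell(i+1,j)$, and $(i+1,j)$ is correct.

Now M1 makes $(i+1,j+1)$ apart from $(i,j)$. If $j<i$, M2 makes it apart from $(i,j+1)$ as well, and we have reached stage $j+1$.

If $j=i$, any label of the right position carried by $m(i+1,i+1)$ fits $\ell(i,i)$. So it has $a'=t(i,i)$ and $b'=\#$, and this last cell is correct too. Then M3 makes $(i+3,0)$ apart from $(i,i)$, and M4 makes it apart from $(i+2,0)$. Since $(i+1,0)$ and $(i+2,0)$ are apart by $H(i)$, we have $H(i+1)$.

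All cells are therefore correct. In particular every $\ell(x)$ is a label, so $T$ does not accept.

Finally, $m(x)$ and the shape of $x$ determine $m(x^+)$ and the position of $x^+$. By correctness they also determine the shape of $x^+$. If $M$ were finite, the sequence of shapes along a chain would be eventually periodic. But it has infinitely many ends, with growing gaps between them. ∎

### 5.2 Reasoning with Escaping *Some* and *No*

By Lemmas 13 and 14, $\Theta_T$ has a model iff $T$ does not accept, and a finite model iff $T$ rejects. It remains to express $\Theta_T$ in English, without any control over the choice of readings.

**Theorem 15 (Undecidability).** *Let $E$ contain* some *or* no. *Then $\models_E$ is r.e.-complete and $\models_E^{\mathrm{fin}}$ is co-r.e.-complete. This holds even for arguments with one verb and at most three NPs per sentence, in which all sentences other than nineteen fixed premises are unambiguous.*

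*Proof.* The upper bounds hold because an argument has finitely many choices of readings, and these are computable.

For hardness, render (T1) by sentences *some X is a Y*, (T2) by Lemma 5, and (T3) by sentences *every $N_\lambda$ Vs every $N_\mu$*. Take *some A Vs some B* as the conclusion, so that (T5) says it is false. All these sentences are unambiguous. We now add premises for (T4), dropping the subscript $\sigma$ from the nouns.

*Case 1: $\mathit{some}\in E$.* Use (5.a) for even $\sigma$ and (5.b) for odd $\sigma$.

(5) a. Every P Vs every U that some Q Vs.

b. Every U that Vs some Q Vs every P.

Each has five readings, one of which is $I_\sigma$. Two give $q$ widest scope, and these entail $I_\sigma$. The other two leave $q$ inside the relative clause. They say that every $q\in Q$ is a witness for every $p\in P$, and they entail $I_\sigma$ because $Q$ is nonempty. So, given (T1), the sentence has a true reading iff $I_\sigma$ holds. Up to auxiliary nouns, the countermodels are exactly the models of $\Theta_T$.

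*Case 2: $\mathit{no}\in E$ and $\mathit{some}\notin E$.* With fresh nouns $Q',U'$, use (6.a) for even $\sigma$ and (6.b) for odd $\sigma$.

(6) a. No P Vs every U′ that no Q′ Vs.

b. Every U′ that Vs no Q′ Vs no P.

With $p,q,u$ ranging over $P,Q',U'$, the five readings are equivalent to the following.

1. $\forall p\exists q\forall u\,(V_\sigma(q,u)\to V_\sigma(p,u))$
2. $\forall q\exists p\forall u\,(V_\sigma(q,u)\to V_\sigma(p,u))$
3. $\forall q\exists u\,(V_\sigma(q,u)\wedge\exists p\,V_\sigma(p,u))$
4. $\forall p\exists u\,(\neg\exists q\,V_\sigma(q,u)\wedge\neg V_\sigma(p,u))$
5. $\forall u\,(\neg\exists q\,V_\sigma(q,u)\to\neg\exists p\,V_\sigma(p,u))$

We let the context exclude all but the first. For each $\sigma$, take fresh nouns $J_0,J_1,K_0,K_1$. State that they are nonempty, that $Q'=Q\cup J_0\cup J_1$, and that $U'=U\cup K_0\cup K_1$. Prescribe the truth value of $V_\sigma$ on the following products.

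| | $U$ | $K_0$ | $K_1$ |
|---|---|---|---|
| $P$ | | true | false |
| $Q$ | | false | false |
| $J_0$ | false | false | true |
| $J_1$ | true | false | true |

The entries are expressed by *every X Vs every Y* and *no X that Vs some Y is an X*, with rows and columns exchanged for odd $\sigma$. These sentences are unambiguous because $\mathit{some}\notin E$.

Readings 2 and 3 now fail at any $q\in J_0$. Reading 4 fails at any $p\in P$, since a $u$ to which no $q$ is related must lie in $K_0$. Reading 5 fails at any $u\in K_0$. The last two claims use that $P$ is nonempty.

Reading 1 is equivalent to $I_\sigma$. Indeed, the column $K_1$ excludes witnesses from $J_0\cup J_1$, and witnesses from $Q$ satisfy the implication vacuously on $K_0\cup K_1$. So every countermodel satisfies $\Theta_T$.

Conversely, the models of Lemma 13 extend to countermodels. For each $\sigma$, add four new elements outside the nouns of $\Theta_T$, one for each of $J_0,J_1,K_0,K_1$, and define $V$ on them by the table. There is no conflict, as $P\cap Q=\emptyset$. Finiteness is preserved.

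In both cases the argument is valid iff $T$ accepts, and it is valid over finite models iff $T$ does not reject. ∎

Three NPs are necessary. With at most two, all readings belong to two-variable logic, which is decidable and has the finite model property [Mor75].

Case 1 depends very little on Definition 1. It works for any theory of scope that retains at least one reading of each sentence used, and retains $I_\sigma$ for the sentences (5). Also, since the conclusion is unambiguous, it does not matter whether we require all of its readings to follow or only one.

**Corollary 16.** *If $E\neq\emptyset$, consequence between given readings is undecidable.*

*Proof.* If $E$ contains *some* or *no*, a decision procedure would decide $\models_E$. For $E=\{\mathit{every}\}$, consider *no P does not V some U that every Q Vs* and *some U that Vs every Q does not V no P*. For even and odd $\sigma$, respectively, these have the reading

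$$\neg\exists p\,\bigl(P(p)\wedge\forall q\,(Q(q)\to\exists u\,(U(u)\wedge V_\sigma(q,u)\wedge\neg V_\sigma(p,u)))\bigr),$$

which is equivalent to $I_\sigma$. The rest of $\Theta_T$ is expressed as before. ∎

Monz and de Rijke also ask when a strongest or weakest disambiguation exists [MR98, Section 4.2]. As in their language, consider Boolean combinations of sentences, with each occurrence disambiguated independently. A reading is *strongest* if it entails all the others, and *weakest* if all the others entail it.

**Corollary 17.** *If* some $\in E$, *it is undecidable whether a Boolean combination of sentences of the fragment has a weakest reading, and likewise a strongest one.*

*Proof.* Let $\varphi$ be the conjunction of the premises in Case 1, the negated conclusion, and *no C Ws no D*, with $C,D,W$ fresh. The readings of the last conjunct say that every $C$ is related to some $D$, and that every $D$ has some $C$ related to it.

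If $T$ accepts, all readings of $\varphi$ are unsatisfiable, so each is weakest. Otherwise take a countermodel, and make exactly one of $C,D$ empty. In this way we can falsify either reading of the last conjunct while some reading of $\varphi$ is true. So no reading is weakest. Finally, $\neg\varphi$ has a strongest reading iff $\varphi$ has a weakest one. ∎

## 6 An Example

We trace the beginning of the deduction in Lemma 14. Write $ij|kl$ for the statement that $(i,j)$ and $(k,l)$ are apart, with the even row on the left. Denying the conclusion gives $00|10$. Two sequences of inferences start from this single negative fact:

$$00|10\xrightarrow{M1}00|11\xrightarrow{M3}00|30\xrightarrow{M4}20|30\xrightarrow{M1}20|31\xrightarrow{M2}21|31\ \cdots$$

$$00|10\xrightarrow{M5}20|10\xrightarrow{M1}21|10\xrightarrow{M2}21|11\xrightarrow{M1}22|11\xrightarrow{M3}40|11\xrightarrow{M4}40|30\ \cdots$$

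Each arrow is one use of an ambiguous premise. The first sequence compares rows 0 and 1, then rows 2 and 3, and so on. The second compares rows 1 and 2, then rows 3 and 4.

Consider the element $m(2,1)$. When it is introduced, we know only that it carries one of several labels. The facts $21|10$ and $21|11$ in the second sequence eliminate all but one. That label is then used in the first sequence, at $21|31$, to help determine the label of $m(3,1)$. No pronoun is needed to identify the element in its two roles. The indefinite has scope over *every U*, so one witness serves both sequences.

## 7 Conclusion

For pronoun-free English with relative clauses, transitive verbs and clause-bound negation, ambiguous consequence is decidable exactly when neither *some* nor *no* can escape from a relative clause. If either can, no sound and complete calculus yields a decision procedure, however well it shares work between readings. Over finite models there is then no effective sound and complete calculus at all. If only *every* can escape, ambiguous consequence is decidable while consequence between individual readings is not.

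Two questions remain. Our upper bounds do not cover ditransitive verbs, which can produce the pattern $\forall\exists\forall$ within a single clause. And we have made no attempt to minimize the number of ambiguous premises. Is one enough?
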